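# Exact Regret Exponents for Empirical Bayes Estimation of Means and Other Functions of a Bounded Parameter in Exponential Families with Regular Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study empirical Bayes estimation of a nonconstant continuous function $t(\theta)$ in a continuous exponential family, when the prior is supported in a known compact interval. Under a tail condition, met by all log-concave carriers and all carriers of bounded support, we find the exact exponent of the minimax regret. It is determined by the analytic continuation of $t$, and one estimate of the prior attains it for every $t$. For the mean of the observation, the regret is $n^{-1+o(1)}$ if and only if the Laplace transform of the carrier has no zero in an explicit strip. Otherwise the regret is a smaller power of $1/n$, given by a harmonic measure, or it decreases more slowly than every power. The lower bounds need no tail condition. They show that among the families with tails lighter than Poisson tails, only the normal allows a polynomial rate for the mean.

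*AMS Subject classification:* Primary 62C12; secondary 62C20, 30E10.

*Key words and phrases:* Empirical Bayes; exponential family; analytic continuation; mean value parameter; regret; rate of convergence.

## 1 Introduction

Let $X$ be an observation with density

$$f(x|\theta)=\frac{e^{\theta x}h(x)}{M(\theta)},\qquad M(z)=\int e^{zx}h(x)\,dx. \tag{1}$$

The known carrier $h$ vanishes outside an interval $(a,b)$ and is bounded away from zero on each compact subinterval. It need not be smooth. Let $(A,B)$ be the interior of $\{\theta:M(\theta)<\infty\}$, and fix $I=[\theta_1,\theta_2]\subset(A,B)$ with $\theta_1<\theta_2$. The unknown prior $G$ belongs to the class $\mathcal G$ of all distributions on $I$.

We estimate $t(\theta)$ under squared error loss. Throughout, $t$ is real, continuous and nonconstant on $I$. For a signed measure $\sigma$ on $I$ write $L\sigma(x)=\int e^{\theta x}d\sigma(\theta)$, and put

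$$\alpha_G=L(G/M),\qquad \psi_G=L(tG/M).$$

The marginal density is $f_G=\alpha_Gh$ and the Bayes estimator is $\phi_G=\psi_G/\alpha_G$. Let $\phi_n$ be an estimator built from $n$ independent past observations with density $f_G$. Its regret, and the minimax regret, are

$$\Delta(\phi_n,G)=E\int(\phi_n-\phi_G)^2f_G\,dx,\qquad R_n(t)=\inf_{\phi_n}\sup_{G\in\mathcal G}\Delta(\phi_n,G). \tag{2}$$

This formulation goes back to Robbins (1956), and the case $t(\theta)=\theta$ has received the most attention. Singh (1979) obtained polynomial rates. Gupta and Li (2001) gave a lower bound of order $1/n$ and, for three classes of carriers, came within logarithmic factors of it; see also Li, Gupta and Liese (2005). For the normal family, Polyanskiy and Wu (2021) and Chen and Wu (2026) established the exact order $n^{-1}(\ln n/\ln\ln n)^2$. Kang, Polyanskiy and Teh (2026) considered other functions $t$ in the normal and Poisson families. They found sharp rates for powers of the parameter and for the worst member of a Hölder class, and upper bounds for analytic functions.

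Gupta and Li asked for the best possible rate, and found that for $\theta$ it is close to $1/n$ even for rough carriers. Does this reflect the exponential family, or only the choice of $\theta$ as the target? The main test case is the mean

$$\mu(\theta)=E[X|\theta]=M'(\theta)/M(\theta),$$

whose regret is also the regret in predicting a new observation on the same unit.

The answer depends on the strip

$$S=\Big\{z\in\mathbb C:\ \frac{A+\theta_1}{2}<\operatorname{Re}z<\frac{B+\theta_2}{2}\Big\}. \tag{3}$$

We define a radius $\rho(t)$ that measures how far $t$ continues analytically into $S$, and a sequence $N_n$ that does not depend on $t$. Under the tail condition (R) of Section 3, we prove

$$\limsup_{n\to\infty}R_n(t)^{1/N_n}=1/\rho(t).$$

When $\rho(t)=\infty$, a second formula gives the exact polynomial exponent. For the mean, again under (R), the regret $R_n(\mu)$ is as follows.

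| | $M$ has no zero in $S$ | $M$ has a zero in $S$ |
|---|---|---|
| $(A,B)\ne\mathbb R$ | $n^{-1+o(1)}$ | $n^{-\omega+o(1)}$, with explicit $0<\omega<1$ |
| $(A,B)=\mathbb R$ | $n^{-1+o(1)}$ | $\rho(\mu)^{-(1+o(1))N_n}=n^{-o(1)}$ |

In particular, no family (1) with a bounded sample space allows a polynomial rate for the mean. This is the setting in which Gupta and Li obtained their fastest rate for $\theta$.

Section 2 contains the lower bounds, and Section 3 an estimator that attains them. Examples follow in Section 4. The lemmas are proved in Section 5, and Section 6 compares the results with earlier work.

Constants $c,C>0$ may change from line to line. They may depend on $h$, $I$, $t$ and other quantities held fixed, but not on $n$, $k$ or the priors being compared. We write $\tau=\max_I|t|$ and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

## 2 Lower Bounds for the Regret

No tail condition on $h$ is used in this section.

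### 2.1 A Radius of Analyticity

We distinguish **Case E** (an exponential tail), where $(A,B)\neq\mathbb R$, from **Case L** (light tails), where $(A,B)=\mathbb R$ and $S=\mathbb C$.

The domain $S\setminus I$ is doubly connected. Hence a conformal map $\Phi$ takes it onto an annulus $\{1<|w|<\Lambda\}$, with $I$ corresponding to the unit circle. We rotate it so that $\Phi(\bar z)=\overline{\Phi(z)}$. By reflection, the inverse $\Psi$ extends holomorphically to $1/\Lambda<|w|<\Lambda$. It satisfies $\Psi(1/w)=\Psi(w)$ and maps the unit circle onto $I$. In Case E, $\Lambda<\infty$. In Case L, $\Lambda=\infty$ and we may take

$$\Psi(w)=\frac{\theta_1+\theta_2}{2}+\frac{\theta_2-\theta_1}{4}\Big(w+\frac1w\Big). \tag{4}$$

For $1<r<\Lambda$, let $\Gamma_r$ be the curve $\Psi(\{|w|=r\})$ and let $D_r\supset I$ be its interior. Define

$$\rho(t)=\sup\{r\in(1,\Lambda):\ t\text{ extends holomorphically to }D_r\},$$

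with $\rho(t)=1$ if there is no such $r$.

In Case E put $\Lambda_n=\Lambda$. In Case L put

$$K(\beta)=\ln\{M(\beta)+M(-\beta)\},$$

and for large $n$ let $\Lambda_n>0$ solve $K(\Lambda_n)=\ln n$. The function $K$ is even and convex, and $K(\beta)\ge c\beta$ for large $\beta$. So in Case L,

$$\Lambda_n\uparrow\infty,\qquad \Lambda_n=O(\ln n),\qquad K(r_n)=o(\ln n)\ \text{ whenever } r_n=o(\Lambda_n). \tag{5}$$

In both cases define

$$N_n=\frac{\ln n}{\ln\Lambda_n}, \tag{6}$$

which tends to infinity.

In Case L we also need to measure the growth of an entire $t$. Put

$$\gamma(t)=\sup\Big\{\gamma\in[0,1]:\ \max_{|z|\le\beta^\gamma}|t(z)|\le e^{K(\beta)}\text{ for all large }\beta\Big\}, \tag{7}$$

and put $\gamma(t)=0$ if $t$ has no entire extension.

### 2.2 A Sequence of Two-Point Problems

For $k\ge0$, let $\nu_k$ be the image of the signed measure $\cos(k\vartheta)\,d\vartheta/2\pi$ on $[0,2\pi]$ under $\vartheta\mapsto\Psi(e^{i\vartheta})$. Then $\nu_0$ is a probability measure with support $I$, and $|\nu_k|\le\nu_0$. Put

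$$u_k=L\nu_k,\qquad v_k=L(t\nu_k),\qquad d_k=\int\frac{u_k^2}{u_0}\,h\,dx.$$

Fix a compact interval $J\subset(a,b)$ of positive length, and let $\|g\|^2=\int_J|g|^2h\,dx$. The norms $\|v_k\|$ are bounded in $k$.

Let $\mathcal U$ be a nonempty subset of $\mathcal G$ that is open in total variation, for instance $\mathcal G$ itself. Write $R_n(t;\mathcal U)$ for the minimax regret over $\mathcal U$.

**Lemma 2.1.** *There is $c_0=c_0(\mathcal U)>0$ such that $R_n(t;\mathcal U)\ge c_0/n$ for all $n$, and*

$$R_n(t;\mathcal U)\ge c_0\|v_k\|^2\quad\text{whenever }nd_k\le c_0.$$

The next two lemmas show that $d_k$ is controlled by the strip, and $\|v_k\|$ by the singularities of $t$.

**Lemma 2.2.** *For $1<r<\Lambda$, we have $d_k\le C_rr^{-2k}$. In Case L, $d_k\le C_0r^{-2k}e^{K(C_0r)}$, with $C_0$ independent of $r>1$.*

**Lemma 2.3.** *(i) Let $1<s<\Lambda$, and suppose that $Q=\sum_{k\ge0}s^k\|v_k\|$ is finite. Then $t$ extends holomorphically to $D_s$, and, with $C$ independent of $s$,*

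$$\sup_{D_s}|t|\le CQ\exp\{C\sup_{D_s}|z|\}.$$

*(ii) If $t$ extends meromorphically to $S$ and has a pole there, then $\|v_k\|\ge c\rho(t)^{-k}$ for all large $k$.*

### 2.3 The Lower Bounds

Fix $\delta>0$ and let $k_n=\lceil(1+\delta)N_n/2\rceil$. Lemma 2.2 gives $nd_{k_n}\to0$. Indeed, in Case E take $r<\Lambda$ with $r^{1+\delta}>\Lambda$, and in Case L take $r=\Lambda_n/\ln\Lambda_n$ and use (5). Thus, for large $n$,

$$R_n(t;\mathcal U)\ge c_0\|v_{k_n}\|^2. \tag{8}$$

Since $N_n\to\infty$ and $N_{n+1}-N_n\le 1/(n\ln\Lambda_n)$, the sequence $k_n$ takes every large integer value.

If $\rho(t)<\Lambda$, Lemma 2.3(i) implies $\limsup_k\|v_k\|^{1/k}\ge1/\rho(t)$. By (8),

$$\limsup_n R_n(t;\mathcal U)^{1/N_n}\ge\rho(t)^{-1-\delta},$$

and we let $\delta\to0$. For meromorphic $t$, Lemma 2.3(ii) gives the same bound for the lower limit. If $\rho(t)=\Lambda$, the lower limit is at least $1/\Lambda$ because $R_n(t;\mathcal U)\ge c_0/n$.

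Next consider Case L, and suppose that $R_n(t;\mathcal U)=O(n^{-\gamma})$ with $\gamma>0$. Then $\gamma\le1$. For every positive $d\ge d_k$ we have $\|v_k\|^2\le Cd^\gamma$. For $d\le c_0$ this is Lemma 2.1 with $n=\lfloor c_0/d\rfloor$, and for $d>c_0$ it holds because $\|v_k\|$ is bounded. Lemma 2.2 with $r=\beta/C_0$ now gives, for large $\beta$ and all $k$,

$$\|v_k\|\le C(\beta/C_0)^{-\gamma k}e^{K(\beta)/2}.$$

Let $0<\gamma'<\gamma$. By (4), the disc $|z|\le\beta^{\gamma'}$ lies in $D_s$ for some $s=O(\beta^{\gamma'})$, and $s\le(\beta/C_0)^\gamma/2$ for large $\beta$. By Lemma 2.3(i), $t$ is holomorphic on this disc and bounded there by

$$C\exp\{C\beta^{\gamma'}+K(\beta)/2\}\le e^{K(\beta)}.$$

So $t$ is entire and $\gamma(t)\ge\gamma$. We have proved the following.

**Theorem 2.1.** *For every family (1) and every nonempty open $\mathcal U\subset\mathcal G$:*

*(a) $\limsup_nR_n(t;\mathcal U)^{1/N_n}\ge1/\rho(t)$. If $t$ extends meromorphically to $S$, this also holds with $\liminf$.*

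*(b) In Case L, $R_n(t;\mathcal U)$ is not $O(n^{-\gamma})$ for any $\gamma>\gamma(t)$.*

The classical literature often states rates for a fixed prior. The same barriers apply there.

**Corollary 2.1.** *Let $(\phi_n)$ be any sequence of estimators. Let $\eta_n>0$ satisfy $\limsup\eta_n^{1/N_n}<1/\rho(t)$ or, in Case L, $\eta_n=n^{-\gamma}$ with $\gamma>\gamma(t)$. Then the priors with $\Delta(\phi_n,G)=O(\eta_n)$ form a set of first category in $\mathcal G$ under total variation. In particular, the rate $\eta_n$ fails on a dense set of fixed priors.*

Indeed, the set $\{G:\Delta(\phi_n,G)\le m\eta_n\text{ for all }n\ge m\}$ is closed by Fatou's lemma, and its interior is empty by Theorem 2.1. Since $\mathcal G$ is complete, Baire's theorem applies.

## 3 Construction of an Estimator Attaining the Exponents

### 3.1 The Estimator

We use the maximum likelihood estimate of Kiefer and Wolfowitz (1956), restricted to $I$. Let $\hat G\in\mathcal G$ be any measurable choice with

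$$\sum_{i=1}^n\ln\alpha_{\hat G}(X_i)\ge\sup_{G\in\mathcal G}\sum_{i=1}^n\ln\alpha_G(X_i)-1,$$

and put

$$\hat\phi_n=\phi_{\hat G},\qquad \hat R_n(t)=\sup_{G\in\mathcal G}\Delta(\hat\phi_n,G). \tag{9}$$

The estimate $\hat G$ does not depend on $t$.

**Lemma 3.1.** *There is $C_*$ such that $\varepsilon_n=C_*n^{-1/2}\ln n$ satisfies*

$$\sup_{G\in\mathcal G}P_G\{d_H(f_{\hat G},f_G)>\varepsilon_n\}\le C/n.$$

For $G,G'\in\mathcal G$, write

$$\alpha=\alpha_G+\alpha_{G'},\qquad u=\alpha_G-\alpha_{G'},\qquad v=\psi_G-\psi_{G'}.$$

**Lemma 3.2.** *With $d_H=d_H(f_G,f_{G'})$,*

$$\int\frac{u^2}{\alpha}h\le2d_H^2,\qquad \int(\phi_G-\phi_{G'})^2f_G\le4\int\frac{v^2}{\alpha}h+8\tau^2d_H^2.$$

Let $V_n$ be the supremum of $\int v^2h/\alpha$ over all pairs with $d_H\le\varepsilon_n$. Bayes estimators are bounded by $\tau$, so the two lemmas give

$$\hat R_n(t)\le4V_n+C\varepsilon_n^2. \tag{10}$$

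### 3.2 Its Rate of Convergence

To bound $V_n$, we require that $h$ is not much smaller than the growth of $M$ suggests.

**Condition (R).** *In Case E,*

$$\liminf_{x\to\infty}\frac{\ln h(x)}{x}\ge-B\ \text{ if }B<\infty,\qquad \liminf_{x\to-\infty}\frac{\ln h(x)}{|x|}\ge A\ \text{ if }A>-\infty.$$

*In Case L, there is $x_0\in(a,b)$ with the following property. For each $\delta>0$ there is $c>0$ such that, for every large $\beta$ and at least one choice of sign,*

$$h(x_0\pm y)\ge c\exp(-\beta^{1+\delta}y)\quad\text{for all }0\le y\le K(\beta)/\beta^{1+\delta}. \tag{11}$$

**Lemma 3.3.** *Each of the following implies (R):*

*(i) $(a,b)$ is bounded;*

*(ii) $\ln h$ differs from a concave function by a bounded function on $(a,b)$;*

*(iii) at each infinite end of $(a,b)$, $-\ln h(x)=|x|^{p+o(1)}$ for some $p>1$, which may depend on the end.*

The next two lemmas are the main estimates.

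**Lemma 3.4.** *In Case E under (R), $V_n=O(n^{-\gamma})$ whenever $0<\gamma<\ln\rho(t)/\ln\Lambda$.*

**Lemma 3.5.** *In Case L under (R), fix $s>1$ and $0<\delta<1$. For all large $n$, and all $r$ with $s\le r\le\Lambda_n$ and $r<\rho(t)$,*

$$V_n\le Ce^{Cr+K(Cr)}\,\max_{\Gamma_r}|t|^2\,(r/s)^{-(1-\delta)N_n},$$

*where $C$ does not depend on $r$.*

These lemmas and (10) yield $\limsup\hat R_n(t)^{1/N_n}\le1/\rho(t)$. If $\rho(t)=1$, this is trivial because the regret is bounded. Otherwise, in Case E it follows directly from Lemma 3.4. In Case L apply Lemma 3.5 with fixed $r$, note that $\varepsilon_n^{2/N_n}\to0$, and then let $s\downarrow1$, $\delta\downarrow0$ and $r\uparrow\rho(t)$.

In Case L, suppose further that $0<\gamma<\gamma'<\gamma(t)$. Take $s=2$, $r=\Lambda_n^\gamma$ and $\beta=\Lambda_n/\ln\Lambda_n$. For large $n$ the curve $\Gamma_r$ lies in the disc $|z|\le\beta^{\gamma'}$. By (5) and (7), both $\max_{\Gamma_r}|t|$ and $e^{Cr+K(Cr)}$ are at most $n^{o(1)}$. Lemma 3.5 gives $V_n\le n^{-(1-\delta)\gamma+o(1)}$, and hence $\hat R_n(t)\le n^{-\gamma(t)+o(1)}$.

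Together with Theorem 2.1, this proves the main result.

**Theorem 3.1.** *Suppose that the family (1) satisfies (R), and let $t$ be continuous and nonconstant on $I$.*

*(a) In both cases,*

$$\limsup_{n\to\infty}R_n(t)^{1/N_n}=\frac1{\rho(t)}.$$

*If $t$ extends meromorphically to $S$, the limit exists.*

*(b) The best polynomial exponent is*

$$\sup\{\gamma:R_n(t)=O(n^{-\gamma})\}=\begin{cases}\ln\rho(t)/\ln\Lambda&\text{in Case E},\\ \gamma(t)&\text{in Case L}.\end{cases}$$

*Both statements also hold with $\hat R_n(t)$ in place of $R_n(t)$.*

### 3.3 Estimation of the Mean

The mean $\mu=M'/M$ is strictly increasing on $I$. It is meromorphic in $S$, and its poles are exactly the zeros of $M$.

If $M$ is entire and has no zeros, then $\ln M$ is entire and $\operatorname{Re}\ln M(z)\le K(|z|)$. The Borel–Carathéodory inequality and Cauchy's estimate give $\max_{|z|\le\beta/2}|\mu(z)|\le CK(\beta)$ for large $\beta$. Thus $\gamma(\mu)=1$. Theorem 3.1 and the bound $R_n\ge c_0/n$ now give the following.

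**Corollary 3.1.** *Assume (R). If $M$ has no zero in $S$, then $R_n(\mu)=n^{-1+o(1)}$. Otherwise let $\rho=\min\{|\Phi(z)|:z\in S,\ M(z)=0\}$, so that $1<\rho<\Lambda$. Then*

$$R_n(\mu)=\begin{cases}n^{-\omega+o(1)},\quad \omega=\ln\rho/\ln\Lambda,&\text{in Case E},\\[2pt] \exp\{-(\ln\rho+o(1))\ln n/\ln\Lambda_n\}&\text{in Case L}.\end{cases}$$

*In particular, $R_n(\mu)=n^{-1+o(1)}$ for every compact interval $I\subset(A,B)$ if and only if $M$ has no zero with $A<\operatorname{Re}z<B$.*

In Case E, $\ln|\Phi|/\ln\Lambda$ is the harmonic measure of $\partial S$ in $S\setminus I$. So $\omega$ is the smallest probability that planar Brownian motion, started at a zero of $M$ in $S$, leaves $S$ before hitting $I$.

We now use Ostrovskii's extension of the Marcinkiewicz theorem (see Linnik and Ostrovskii (1977) and Eremenko and Fryntov (2021)):

> An entire characteristic function $\chi$ that has no zeros and satisfies $\ln^+\ln^+|\chi(z)|=o(|z|)$ as $z\to\infty$ belongs to a normal, possibly degenerate, law.

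We say that a family has *tails lighter than Poisson tails* if it is in Case L and $\ln K(\beta)=o(\beta)$. This holds, for example, if $P_\theta(|X|>x)=O(\exp(-x^{1+\delta}))$ for some $\theta$ and some $\delta>0$. Apply the theorem to $\chi(z)=M(iz)/M(0)$. If such a family is not normal, then $M$ has a zero, and Theorem 2.1(a) applies with $N_n=o(\ln n)$. The normal family is covered by Corollary 3.1.

**Corollary 3.2.** *Let the family (1) have tails lighter than Poisson tails; (R) is not assumed. If it is a normal location family, then $R_n(\mu)=n^{-1+o(1)}$. In every other case $R_n(\mu)=n^{-o(1)}$.*

## 4 Examples

The four families considered by Gupta and Li (2001) appear in Examples 1, 2 and 4.

**Example 1.** (*The normal family and two neighbours*). For $h(x)=e^{-x^2/2}$ we have $K(\beta)\sim\beta^2/2$ and $N_n\sim2\ln n/\ln\ln n$. By (7), every nonconstant entire $t$ of order $\lambda\in[0,\infty]$ has the exact exponent $\min(1,2/\lambda)$.

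For the logistic function $t(\theta)=1/(1+e^{-\theta})$ on $I=[-d,d]$, the relevant poles are $\pm i\pi$. By (4),

$$R_n(t)=\exp\Big\{-\big(2\operatorname{arsinh}(\pi/d)+o(1)\big)\frac{\ln n}{\ln\ln n}\Big\}.$$

If the normal carrier is truncated to $(a,\infty)$, for any finite $a$, then Corollary 3.2 gives $R_n(\mu)=n^{-o(1)}$.

Now let $h$ be the density of the sum of independent $N(0,1)$ and Poisson(1) variables. Then $M(z)=\exp(z^2/2+e^z-1)$ has no zeros. For $0\le y\le e^\beta$ we have $h(y)\ge c/\lfloor y\rfloor!\ge ce^{-\beta y}$, so (R) holds and $R_n(\mu)=n^{-1+o(1)}$. Here $\ln K(\beta)\sim\beta$. Hence $o(\beta)$ cannot be replaced by $O(\beta)$ in Corollary 3.2.

**Example 2.** (*Families on the half-line*). Each carrier in this example lives on $(0,\infty)$, has $(A,B)=(-\infty,0)$, and satisfies (R). The strip is $S=\{\operatorname{Re}z<\theta_2/2\}$.

For the gamma carrier $x^{s-1}$, $M(z)=\Gamma(s)(-z)^{-s}$. For Singh's step carrier $\lceil x\rceil$, $M(z)=1/\{z(e^z-1)\}$. For $1+x^2$, $M(z)=-(z^2+2)/z^3$. None of these vanishes in $S$, so $R_n(\mu)=n^{-1+o(1)}$ in all three families.

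For $h(x)=1+x^3$, however, $M(z)=(6-z^3)/z^4$ has two zeros with real part $-6^{1/3}/2$. The exponent for the mean is therefore $1$ if $\theta_2\le-6^{1/3}$, and lies strictly between $0$ and $1$ if $\theta_2>-6^{1/3}$.

**Example 3.** (*Every exponent occurs*). Let $h$ be the convolution of $e^{-|x|}$ with the indicator of $[-\ell,\ell]$. It is log-concave, and

$$M(z)=\frac{4\sinh(\ell z)}{z(1-z^2)},\qquad |\operatorname{Re}z|<1.$$

The zeros are $i\pi j/\ell$ for integers $j\ne0$. Take $I=[-d,d]$ with $0<d<1$.

The map $\zeta=\sin\{\pi z/(1+d)\}$ takes the upper half of $S$ onto the upper half-plane, and $I$ onto $[-m,m]$, where $m=\sin\{\pi d/(1+d)\}$. The Schwarz–Christoffel integral of $\{(m^2-\zeta^2)(1-\zeta^2)\}^{-1/2}$ then maps this half-plane onto a rectangle. The bottom side corresponds to $I$ and the top side to $\partial S$. By symmetry in the real axis, $\ln|\Phi|/\ln\Lambda$ is the relative height in the rectangle. Hence $R_n(\mu)=n^{-\omega+o(1)}$ with

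$$\omega=\frac{\mathcal E\big(\sinh\frac{\pi^2}{\ell(1+d)}\big)}{\mathcal E(\infty)},\qquad \mathcal E(y)=\int_0^y\frac{d\xi}{\sqrt{(\xi^2+m^2)(\xi^2+1)}}.$$

As $\ell$ ranges over $(0,\infty)$, $\omega$ takes every value in $(0,1)$.

**Example 4.** (*The truncated exponential family*). Let $h=1$ on $(0,1)$. Then $M(z)=(e^z-1)/z$ and $N_n\sim\ln n/\ln\ln n$. The curves $\Gamma_r$ are ellipses with foci $\theta_1,\theta_2$, and the first zeros they meet are $\pm2\pi i$. Therefore

$$\ln R_n(\mu)\sim-\operatorname{arcosh}\Bigg(\frac{\sqrt{\theta_1^2+4\pi^2}+\sqrt{\theta_2^2+4\pi^2}}{\theta_2-\theta_1}\Bigg)\frac{\ln n}{\ln\ln n}.$$

In the same model $R_n(\theta)=n^{-1+o(1)}$, although $\mu$ is a real analytic function of $\theta$ with a positive derivative.

## 5 Proofs

**Proof of Lemma 2.1.** Fix $G^*\in\mathcal U$ and a small $\eta>0$, and put $P=G^*+2\eta M\nu_0$. We use the two perturbations

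$$\sigma=\kappa\,tP/M\quad(\kappa>0\text{ small})\qquad\text{and}\qquad\sigma=\eta\nu_k.$$

Both satisfy $|M\sigma|\le P/2$. Let $G_0$ and $G_1$ be $P$ and $P+M\sigma$, normalized to mass one. If $\eta$ and $\kappa$ are small enough, these priors lie in $\mathcal U$ for every $k$.

Put $a_0=L(P/M)$ and $a_1=a_0+L\sigma$. Then $a_0\ge2\eta u_0$, $a_0/2\le a_1\le3a_0/2$ and $\int a_0h=P(I)\ge1$. Normalizing $\sqrt{a_0h}$ and $\sqrt{a_1h}$ in $L^2$ thus at most doubles their distance, so

$$d_H^2(f_{G_0},f_{G_1})\le4\int\frac{(L\sigma)^2}{a_0}h. \tag{12}$$

Normalization does not affect a Bayes estimator, and therefore

$$\phi_{G_1}-\phi_{G_0}=\frac{L(t\sigma)-\phi_{G_0}L\sigma}{a_1}.$$

Suppose $nd_H^2\le1/4$. Then the two laws of the past sample are within $1/2$ in total variation. Integrating over their common part gives, for any $\phi_n$,

$$\Delta(\phi_n,G_0)+\Delta(\phi_n,G_1)\ge\frac14\int(\phi_{G_1}-\phi_{G_0})^2\min(f_{G_0},f_{G_1}).$$

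On $J$, both $a_0$ and $a_1$ lie between positive constants. Hence

$$R_n(t;\mathcal U)\ge c\,\|L(t\sigma)-\phi_{G_0}L\sigma\|^2. \tag{13}$$

For the first perturbation, the right side of (12) is at most $C\kappa^2$. The function in (13) is $\kappa a_0(x)\operatorname{Var}_{G_0}(t(\theta)|X=x)$. The variance is positive because $G_0$ has support $I$ and $t$ is nonconstant. Taking $\kappa=c/\sqrt n$ gives $R_n(t;\mathcal U)\ge c/n$.

For the second perturbation, the right side of (12) is at most $2\eta d_k$. So if $nd_k$ is small, (13) gives $\|v_k-\phi_{G_0}u_k\|^2\le CR_n(t;\mathcal U)$. Also

$$\|\phi_{G_0}u_k\|^2\le Cd_k\le C/n\le CR_n(t;\mathcal U).$$

The triangle inequality finishes the proof. ∎

**Proof of Lemma 2.2.** Since $\Psi(e^{i\vartheta})$ is even in $\vartheta$,

$$u_k(x)=\frac1{2\pi i}\oint_{|w|=1}e^{x\Psi(w)}\frac{dw}{w^{k+1}}.$$

Moving the contour to $|w|=r$ gives $|u_k(x)|\le r^{-k}\max_{z\in\Gamma_r}e^{x\operatorname{Re}z}$.

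For $x\ge0$ and $\delta>0$ we have $u_0(x)\ge\nu_0([\theta_2-\delta,\theta_2])e^{(\theta_2-\delta)x}$. The curve $\Gamma_r$ is compact in $S$, so for small $\delta$,

$$2\max_{\Gamma_r}\operatorname{Re}z-\theta_2+\delta<B.$$

Thus $\int_0^\infty u_k^2h/u_0\le C_rr^{-2k}$. The negative half-line is treated in the same way, using $\theta_1$ and $A$.

In Case L we have $|z|\le Cr$ on $\Gamma_r$, $u_0(x)\ge e^{-C|x|}$, and $\int e^{\beta|x|}h\le e^{K(\beta)}$. These give the second bound. ∎

**Proof of Lemma 2.3.** (i) Regard $t(\Psi(w))e^{x\Psi(w)}$ as a continuous function of $w$ on the unit circle, with values in $L^2(J,h\,dx)$. Its Fourier coefficients are $v_{|k|}$. It therefore coincides on the circle with

$$W(w)=v_0+\sum_{k\ge1}v_k\,(w^k+w^{-k}),$$

which is holomorphic for $1/s<|w|<s$ and has norm at most $2Q$ there. The scalar function

$$U(w)=\frac{\int_JW(w)(x)\,e^{-x\Psi(w)}h(x)\,dx}{\int_Jh(x)\,dx}$$

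is holomorphic in the same annulus and equals $t\circ\Psi$ on the circle.

So $U\circ\Phi$ is holomorphic in $D_s\setminus I$ and tends to $t(\theta)$ as $z\to\theta\in I$. By Morera's theorem it extends $t$ holomorphically to $D_s$. The bound follows from the Cauchy–Schwarz inequality.

(ii) Here $\rho=\rho(t)$ is the least value of $|\Phi|$ at a pole. Let $z_j=\Psi(w_j)$ be the finitely many poles on $\Gamma_\rho$, and let $m_j$ be their orders. Choose $r\in(\rho,\Lambda)$ so that $\overline{D_r}$ contains no other pole. Moving the contour gives, uniformly for $x\in J$,

$$v_k(x)=-\sum_j\operatorname*{Res}_{w=w_j}\frac{t(\Psi(w))e^{x\Psi(w)}}{w^{k+1}}+O(r^{-k}).$$

The $j$th residue is $e^{z_jx}$ times a polynomial in $x$ of degree $m_j-1$. Since $\Psi'(w_j)\ne0$, its leading coefficient is $c_jw_j^{-k}$, where $c_j\ne0$ does not depend on $k$.

The functions $x^le^{z_jx}$, $0\le l<m_j$, are linearly independent on $J$. On their span, $\|\cdot\|$ dominates a fixed multiple of the modulus of each coefficient. Hence $\|v_k\|\ge c\rho^{-k}-Cr^{-k}$. ∎

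**Proof of Lemma 3.1.** Since $I$ is compact in $(A,B)$, we have $\sup_GE_Ge^{c|X|}<\infty$ for some $c$. So we may choose $T=C\ln n$ with

$$\sup_{G\in\mathcal G}P_G(|X|>T)\le n^{-2}. \tag{14}$$

Let $\Theta=\max(|\theta_1|,|\theta_2|)$. Then

$$\alpha_G(x)=\sum_{j\ge0}m_j(G)\frac{(\Theta x)^j}{j!},\qquad m_j(G)=\int\frac{(\theta/\Theta)^j}{M(\theta)}\,dG,$$

and $|m_j(G)|\le C$. Divide $\mathcal G$ into classes by rounding $m_j(G)$, for $j\le C_1\ln n$, to a grid of mesh $n^{-C_1}$. There are at most $\exp\{C(\ln n)^2\}$ classes.

For $G,G'$ in one class and $|x|\le T$,

$$|\alpha_G(x)-\alpha_{G'}(x)|\le n^{-C_1}e^{\Theta T}+C\sum_{j>C_1\ln n}\frac{(\Theta T)^j}{j!}\le Cn^{-C_1}e^{e\Theta T},$$

while $\alpha_G(x)\ge ce^{-\Theta T}$. If $C_1$ is large, it follows that $|\ln\alpha_G-\ln\alpha_{G'}|\le1/n$ on $[-T,T]$. With (14), this gives $d_H(f_G,f_{G'})\le C/n$.

Fix one representative in each class, and let $G$ be the true prior. With probability at least $1-1/n$, all the $X_i$ lie in $[-T,T]$. On this event the representative of the class of $\hat G$ has likelihood ratio at least $e^{-2}$ against $G$. For a fixed $G'$, Markov's inequality applied to the square root of the likelihood ratio gives

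$$P_G\Big\{\prod_i\frac{f_{G'}(X_i)}{f_G(X_i)}\ge e^{-2}\Big\}\le\exp\{1-nd_H^2(f_G,f_{G'})/2\}.$$

Sum this over the representatives with $d_H>\varepsilon_n/2$, and take $C_*$ large. ∎

**Proof of Lemma 3.2.** The first inequality follows from $(\sqrt f+\sqrt g)^2\le2(f+g)$. For the second, observe that

$$\phi_G-\phi_{G'}=\frac{v-\phi_{G'}u}{\alpha_G}=\frac{v-\phi_Gu}{\alpha_{G'}}.$$

At each $x$ use the expression with the larger denominator. This gives $(\phi_G-\phi_{G'})^2\alpha_G\le4(v^2+\tau^2u^2)/\alpha$. ∎

**Proof of Lemma 3.3.** (i) This is Case L with $K(\beta)\le C\beta$. The range of $y$ in (11) shrinks to zero, and $h$ is bounded below near any $x_0\in(a,b)$.

(ii) In Case E with $B<\infty$, concavity shows that $x^{-1}\ln h(x)$ has a limit as $x\to\infty$. By the definition of $B$, this limit is $-B$. The left end is similar.

In Case L, fix $x_0\in(a,b)$ and write $ce^{-V(y)}\le h(x_0+y)\le Ce^{-V(y)}$. Here $V$ is convex, $V(0)=0$, and $V=\infty$ off the support. Put $Y=K(\beta)/\beta^{1+\delta}$.

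Suppose that (11) fails for both signs at some large $\beta$. Then $V(\pm y_\pm)>\beta^{1+\delta}y_\pm$ for some $y_\pm\in(0,Y]$. By convexity, $V(y)\ge\beta^{1+\delta}|y|$ for $|y|\ge Y$. Splitting the integral for $M$ at $|y|=Y$ gives

$$M(\pm\beta)\le e^{\beta|x_0|}\{e^{\beta Y}M(0)+C\}.$$

Hence $K(\beta)\le C\beta+\beta^{-\delta}K(\beta)$, and so $Y\le C\beta^{-\delta}$. But $V$ is Lipschitz near $0$, which contradicts the choice of $y_\pm$ when $\beta$ is large.

(iii) By (i) we may assume that there is an infinite end. Choose the end with the smallest $p$, and the corresponding sign. We are in Case L, and Young's inequality gives $K(\beta)\le\beta^{p/(p-1)+o(1)}$. So $y\le\beta^{1/(p-1)-\delta/2}$ throughout the range in (11).

For a small fixed $\epsilon>0$, this implies $y^{p+\epsilon}\le\beta y$. Finally, $h(x_0\pm y)\ge c\exp(-y^{p+\epsilon})$ for all $y\ge0$. ∎

**Preparation for Lemmas 3.4 and 3.5.** Fix $G,G'$ with $d_H(f_G,f_{G'})\le\varepsilon_n$. All bounds below are uniform in this pair. By Lemma 3.2,

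$$\int\frac{u^2}{\alpha}h\le2\varepsilon_n^2. \tag{15}$$

For each $x$, define a signed measure and its Cauchy transform by

$$d\sigma_x(\theta)=\frac{e^{\theta x}\,d(G-G')(\theta)}{M(\theta)\alpha(x)},\qquad F_x(z)=\int\frac{d\sigma_x(\theta)}{z-\theta}.$$

The measure $|\sigma_x|$ has mass at most one. So $F_x$ is holomorphic off $I$, and $|F_x(z)|\le1/\operatorname{dist}(z,I)$. For $Y>0$ and $\operatorname{Re}z>\theta_2$,

$$F_x(z)=\int_0^Ye^{-zy}\frac{u(x+y)}{\alpha(x)}\,dy+\int\frac{e^{(\theta-z)Y}}{z-\theta}\,d\sigma_x(\theta). \tag{16}$$

For $1<r<\rho(t)$, Cauchy's formula gives

$$v(x')=\frac{\alpha(x)}{2\pi i}\oint_{\Gamma_r}t(z)e^{z(x'-x)}F_x(z)\,dz. \tag{17}$$

In both proofs, (15) and (16) show that $F_x$ is small far from $I$. The maximum principle carries this information to $\Gamma_r$.

**Proof of Lemma 3.4.** After a reflection we may assume $B<\infty$, so that $b=\infty$. We first define a comparison carrier $h_0$ on a set $\mathcal X$:

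- If $A>-\infty$, put $\mathcal X=\mathbb R$ and $h_0(x)=\min(e^{-Ax},e^{-Bx})$.
- If $A=-\infty$, fix $x_0\in(a,b)$, and put $\mathcal X=[x_0,\infty)$ and $h_0(x)=e^{-Bx}$.

Let $q=\alpha h_0$. Then

$$q(x)\le Ce^{-c|x|}\ \text{ on }\mathcal X,\qquad \int_{\mathcal X}e^{-\delta|x|}\frac{h}{h_0}\,dx<\infty\ \text{ for all }\delta>0. \tag{18}$$

By (R) and the local lower bound on $h$, we have $h\ge n^{-o(1)}h_0$ uniformly on $\mathcal X\cap[-C\ln n,C\ln n]$, for each fixed $C$.

Let $x\in\mathcal X$ with $|x|\le T$, where $T$ is as in (14). Put $\beta_+=(B+\theta_2)/2$ and $Y=\ln n/(\beta_+-\theta_2)$. For $y\ge0$,

$$\alpha(x+y)\le e^{\theta_2y}\alpha(x),\qquad h_0(x+y)\ge e^{-By}h_0(x).$$

Hence (15) implies

$$\int_0^Ye^{-2\beta_+y}\frac{u(x+y)^2}{\alpha(x)^2}\,dy\le\frac{n^{-1+o(1)}}{q(x)}.$$

On the line $\operatorname{Re}z=\beta_+$, the last term of (16) is $O(1/n)$. Since $q$ is bounded, the Cauchy–Schwarz inequality gives, on this line,

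$$|F_x(z)|^2\le n^{-1+o(1)}/q(x). \tag{19}$$

If $A>-\infty$, the reflected argument gives (19) on the other boundary line of $S$. It uses $\alpha(x-y)\le e^{-\theta_1y}\alpha(x)$ and $h_0(x-y)\ge e^{Ay}h_0(x)$.

Choose $1<s<r<\rho(t)$ such that $\omega=\ln(r/s)/\ln(\Lambda/s)$ exceeds $\gamma$. Note that $\omega<1$. In $S\setminus\overline{D_s}$, the function $\ln|F_x|$ is subharmonic and tends to $-\infty$ at infinity. It is bounded above by a constant on $\Gamma_s$, and it satisfies (19) on $\partial S$. The harmonic function $\ln(|\Phi|/s)/\ln(\Lambda/s)$ equals $0$ on $\Gamma_s$ and $1$ on $\partial S$. The maximum principle therefore gives

$$\max_{\Gamma_r}|F_x|^2\le n^{-\omega+o(1)}q(x)^{-\omega}. \tag{20}$$

By (17) with $x'=x$,

$$\frac{v(x)^2}{\alpha(x)}h(x)\le n^{-\omega+o(1)}q(x)^{1-\omega}\frac{h(x)}{h_0(x)}.$$

By (18), the integral of this over $\mathcal X\cap[-T,T]$ is at most $n^{-\omega+o(1)}$.

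On $|x|>T$ we use $|v|\le\tau\alpha$ and (14). This region contributes at most $2\tau^2/n^2$.

It remains to treat $x<x_0$ when $A=-\infty$. Apply (17) and (20) with base point $x_0$, where $q(x_0)\ge c$. This gives $v(x)^2/\alpha(x)\le n^{-\omega+o(1)}e^{C|x|}$. Since $A=-\infty$, the integral $\int_{-\infty}^{x_0}e^{C|x|}h$ is finite. Altogether $V_n\le n^{-\omega+o(1)}=O(n^{-\gamma})$. ∎

**Proof of Lemma 3.5.** Apply (11) with $\beta=\Lambda_n$, and with $\delta/2$ in place of $\delta$. We treat the plus sign; the other follows by reflection. Put

$$F=F_{x_0},\qquad \beta_n=\Lambda_n^{1+\delta/2},\qquad Y=\ln n/\beta_n.$$

Let $\operatorname{Re}z\ge\beta_n$ and let $n$ be large. By (11), (15) and the Cauchy–Schwarz inequality, the squared modulus of the first term of (16) is at most

$$C\varepsilon_n^2\int_0^Ye^{-2\beta_ny}\frac{\alpha(x_0+y)}{h(x_0+y)}\,dy\le C\varepsilon_n^2\int_0^\infty e^{-(\beta_n-\theta_2)y}dy\le C\varepsilon_n^2.$$

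The second term has modulus at most $e^{-\beta_nY/2}=n^{-1/2}$. Thus $|F|\le C\varepsilon_n<1$ on the half-plane $\operatorname{Re}z\ge\beta_n$. Also $|F|\le1$ for $|z|\ge\beta_n/2$.

On the region $\{\operatorname{Re}z<\beta_n,\ |z|>\beta_n/2\}$, consider

$$g(z)=\ln\left|\frac{2\beta_n-z}{z}\right|.$$

This function is bounded and harmonic. It vanishes on the boundary line, and it is at least $\ln3>1$ on the boundary circle. Since $F$ vanishes at infinity, the maximum principle gives

$$\ln|F|\le(1-g)\ln(C\varepsilon_n)$$

throughout the region.

Put $r_n=\Lambda_n^{1+\delta}$. On $\Gamma_{r_n}$ we have $|z|\ge cr_n$, so $g\le2\beta_n/|z|=o(1)$. Together with the bound on the half-plane, this shows that $|F|^2\le n^{-1+o(1)}$ on all of $\Gamma_{r_n}$.

On $\Gamma_s$ we have $|F|\le C$. Hadamard's three circles theorem, applied to $F\circ\Psi$, gives for large $n$ and $s\le r\le\Lambda_n$,

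$$\max_{\Gamma_r}|F|^2\le C\exp\Big\{-(1-o(1))\frac{\ln n\,\ln(r/s)}{\ln(r_n/s)}\Big\}\le C(r/s)^{-(1-\delta)N_n}.$$

The curve $\Gamma_r$ has length at most $Cr$ and lies in $|z|\le Cr$. Moreover $1/\alpha(x)\le Ce^{C|x|}$. So (17) with base point $x_0$ yields

$$\frac{v(x)^2}{\alpha(x)}\le Ce^{Cr(1+|x|)}\max_{\Gamma_r}|t|^2\,\max_{\Gamma_r}|F|^2.$$

Integrating against $h$ proves the lemma. ∎

## 6 Summary and Discussion

For priors on a known compact interval and carriers satisfying (R), Theorem 3.1 gives the best regret exponent for every nonconstant continuous target. The rate close to $1/n$ found by Gupta and Li (2001) reflects the fact that $\theta$ is an entire function of slow growth. The mean shares this exponent exactly when $M$ has no zero in $S$. The Laplace transform of an infinitely divisible law has no zeros in its open strip of convergence, so all infinitely divisible families satisfying (R) are on the favourable side.

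The closest earlier result is Theorem 3 of Kang, Polyanskiy and Teh (2026). In the normal model it bounds the regret by $\exp(-c\ln n/\ln\ln n)$ for a power series converging beyond $I$, and by $n^{-\min(1,2/\lambda)+o(1)}$ for an entire function of order $\lambda$. It gives no corresponding lower bounds for these functions. Theorem 3.1 identifies the best constant $c$ and shows that their second exponent is exact for each individual function. It also covers all carriers satisfying (R), where the zeros of $M$ and the harmonic measure exponents appear.

Several tools are borrowed.

- The two-point reduction is that of Le Cam and of Donoho and Liu (1991), also used by Gupta and Li.
- In Case L the measures $\nu_k$ are Chebyshev moment-matching measures, in the tradition of Lepski, Nemirovski and Spokoiny (1999). Lemma 2.3 and the form of Theorem 3.1(a) follow the Bernstein–Walsh theory of approximation (Walsh (1935)).
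- Lemma 3.1 is a standard entropy argument; compare Ghosal and van der Vaart (2001). Passing from Hellinger distance to regret is the approach of Jiang and Zhang (2009), and Lemma 3.2 is a version of Lemma 8 of Chen and Wu (2026).
- The role of harmonic measure in analytic continuation is classical; see Trefethen (2020). Polyanskiy and Wu (2019) use the three lines theorem for functionals of mixing distributions.

The lower bounds reach beyond (1). Apart from Lemma 2.3(ii) and the $\liminf$ assertion based on it, Section 2 holds unchanged when $h\,dx$ is replaced by any nondegenerate base measure, with $J$ of positive measure. For example, the zero-truncated Poisson family has $M(z)=\exp(e^z)-1$, which has zeros. By Theorem 2.1(b), its mean admits no polynomial rate.

The results have three limitations. They determine exponents and not logarithmic factors, so for $t(\theta)=\theta$ the bounds cited in Section 1 are finer where they apply. The upper bounds require (R). Finally, for a target that is not meromorphic in $S$, Theorem 3.1(a) identifies only an upper limit.
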